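# On Background Theories in Logic Program Updates: A Krom Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong negation is a very simple background theory for rule updates: p and ¬p exclude each other. We determine which other static theories over a finite vocabulary can take its place when updates of facts must obey the first four Katsuno–Mendelzon postulates. Under a support condition saying that rules act through their heads, immunity to tautologies is attainable exactly when the theory is Krom, that is, definable by clauses with at most two literals. The postulates then force facts to be updated by Winslett's operator.

For every Krom theory we construct a semantics that satisfies, relative to the theory, the eleven update principles collected by Slota, Baláž and Leite and their generalised early recovery principle. Model existence remains NP-complete. This covers ground atoms under DL-Lite_R ontologies, while the single axiom A ⊓ B ⊑ C is already beyond the limit. We also classify the theories under which Winslett's operator, applied to sets of literals, satisfies augmentation.

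## 1 Introduction

Classical knowledge bases and logic programs are updated in different ways. A belief update operator transforms the current models (Winslett 1990; Katsuno and Mendelzon 1991). A rule update semantics keeps the rules and lets newer ones override older ones (Leite and Pereira 1997; Eiter et al. 2002; Alferes et al. 2005). Applications that use both ontologies and rules need both kinds of update. Combinations have been proposed for static rules (Slota and Leite 2010) and for knowledge bases that split into ontology layers and rule layers (Slota, Leite and Swift 2011). Slota and Leite (2017) discuss the difficulty of going further.

One case in which the two traditions fit together is the treatment of strong negation by Slota, Baláž and Leite (2014), henceforth SBL. Their semantics satisfies a long list of rule update principles, including immunity to tautologies. If p and ¬p are regarded as two atoms constrained not to hold together, it also updates facts exactly as Winslett's operator does under that constraint. Which other constraints, or ontologies, permit the same agreement? The next example shows that some do not.

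**Example 1.1 (Power supply).** A supply can power any two of a heater, a pump and a lamp, but not all three. The heater and the pump are on. A routine report confirms one of them, and then the lamp is switched on. The two possible histories are

⟨{heater, pump}, {heater}, {lamp}⟩ and ⟨{heater, pump}, {pump}, {lamp}⟩.

The report says nothing new, so a belief update operator gives both histories the same result.

Now add the tautology (lamp ← lamp) to the report. This should make no difference. But rule bodies are evaluated in the final model, where lamp is true, so the tautology acts there like the fact lamp. In the first history the report then says that the heater and the lamp are on, and the last update is redundant. Hence the first history ends with the heater on, and likewise the second ends with the pump on. Since the lamp is on in both, their results cannot be the same.

We show that a conflict among three or more literals, as in this example, is the only obstruction. Throughout, the vocabulary is finite and the background theory is static. Our contributions are as follows:

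- We prove that if a semantics is head-supported (Sect. 2), is immune to tautologies and obeys the postulates (U1)–(U4) on facts, then the theory is Krom and facts are updated by Winslett's operator. Minimal change is a conclusion here, not an assumption.
- For every Krom theory we define a semantics with all these properties. It also satisfies SBL's principles and generalised early recovery, taken relative to the theory, and has the complexity of stable models. SBL's fixpoint semantics is the instance for strong negation.
- We classify the theories under which Winslett's operator satisfies augmentation for sets of literals. For theories induced by ontologies these are again the Krom ones, so giving up immunity to tautologies does not remove the obstruction for that operator.

The closest impossibility result is due to Slota and Leite (2014). It concerns operators that treat strongly equivalent programs alike, whereas we impose belief update postulates only on facts. Our argument passes through a form of the conjunction postulate of Nayak, Pagnucco and Peppas (2003). That such postulates call for more information than the current beliefs is familiar from iterated revision (Darwiche and Pearl 1997). What we add is its derivation from immunity to tautologies, and the exact class of theories where no extra information is needed.

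Binary conflicts are known to make minimal ABox change unique in DL-Lite (Calvanese et al. 2010), and they mark a boundary in social choice (Nehring and Puppe 2007). Creignou, Ktari and Papini (2018) study the different problem of keeping the result of an update inside a fragment such as Krom.

Sect. 2 fixes the definitions and Sect. 3 presents the limitative results. Sect. 4 introduces the semantics, Sect. 5 establishes its properties and the dichotomy, and Sect. 6 concludes. All proofs are in Appendix A.

## 2 Background

### Logic Programs

Fix a finite non-empty set 𝒜 of atoms. A *literal* is an atom p or its default negation ∼p, with ∼∼p = p. A *rule* π has a literal H(π) as its head and a set of literals B(π) as its body. It is a *fact* if B(π) = ∅ and a *tautology* if H(π) ∈ B(π). We identify facts with their heads. A *program* is a set of rules.

A *state* is a set J ⊆ 𝒜, and J\* = J ∪ {∼p | p ∉ J} is the set of literals that it satisfies. A rule is *applicable* in J if B(π) ⊆ J\*, and *violated* if moreover H(π) ∉ J\*. The state J is a *stable model* of P if J\* is the least set of literals that contains {∼p | p ∉ J} and is closed under the rules of P.

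### Background Theories

A *theory* is a set Γ of states, the admissible ones. We assume that ∅ ∈ Γ and that every atom belongs to some state of Γ. This is a normalisation: constant atoms can be dropped, and polarities can be chosen so that the initial state is ∅.

A set of literals is *consistent* if some state of Γ satisfies it. A *conflict* is a minimal inconsistent set. Every conflict has at least two elements, and none consists of default literals only. We write

con(L) = {M | {L, M} is inconsistent}.

We say that L *entails* M, written L ⊢ M, if ∼M ∈ con(L).

The theory is *Krom* if all its conflicts have two elements. Equivalently, Γ is the set of models of a 2-CNF formula. Indeed, conflicts other than {p, ∼p} are the negations of prime implicates, and resolution preserves the bound of two literals.

Let O be a satisfiable first-order ontology. Let 𝒜 be a finite set of sentences, none of which is proved or refuted by O. The *theory induced by O* is

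Γ_O = {J ⊆ 𝒜 | O ∪ J is satisfiable, and J contains every p ∈ 𝒜 that O ∪ J entails}.

Its states describe what can be known under O. It is closed under intersection.

Taking O = ∅ and letting 𝒜 consist of propositional variables and their negations gives the *theory of strong negation*. Its states are the interpretations of SBL. For l ∈ 𝒜 we have con(l) = {∼l, ¬l} and con(∼l) = {l}, as in their paper.

### Belief Updates

Write J ≤_I K if I △ J ⊆ I △ K, where △ is symmetric difference. For I ∈ Γ and a consistent set of literals U, Winslett's update I ⋄ U is the set of ≤_I-minimal states among those of Γ that satisfy U. A set of states is updated by updating each member and taking the union. For Krom theories this has a familiar description.

**Lemma 2.1.** *Let Γ be Krom, I ∈ Γ, U consistent, and E the set of literals entailed by some member of U. Then I ⋄ U = {J}, where J\* = E ∪ {L ∈ I\* | ∼L ∉ E}.*

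### Rule Updates

A *dynamic logic program* (DLP) is a finite sequence of programs **P** = ⟨P_0, …, P_{n−1}⟩. A *semantics modulo Γ* assigns a set of models ⟦**P**⟧ ⊆ Γ to each DLP, with ⟦⟨⟩⟧ = {∅}.

A *history* is a DLP whose components are consistent sets of facts, and h·U is h with U appended. We use the following versions of the first four postulates of Katsuno and Mendelzon (1991). Here h and h′ are histories and U is a consistent set of facts.

- **(U1)** Every model of h·U satisfies U.
- **(U2)** If every model of h satisfies U, then ⟦h·U⟧ = ⟦h⟧.
- **(U3)** ⟦h⟧ ≠ ∅.
- **(U4)** If ⟦h⟧ = ⟦h′⟧, then ⟦h·U⟧ = ⟦h′·U⟧.

One further condition connects rules with facts. Let **P**^J be obtained from **P** by replacing each rule applicable in J with its head and deleting all other rules. A semantics is *head-supported* if J ∈ ⟦**P**⟧ implies J ∈ ⟦**P**^J⟧. For stable models of a single program, this says that they are supported models. Without such a condition, immunity to tautologies could be obtained simply by deleting them before evaluation.

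Table 1 states the principles collected by SBL relative to Γ. In it, R_Γ consists of the rules (q ← B) such that B is a set of atoms and B ∪ {∼q} is a conflict. For strong negation the table gives back SBL's principles, with a stronger form of non-interference.

**Table 1: Rule update principles modulo Γ**

| Principle | Statement |
|---|---|
| Generalisation of stable models | ⟦⟨P⟩⟧ consists of the stable models of P ∪ R_Γ that lie in Γ. |
| Primacy of new information | No model violates a rule of the last component. |
| Fact update | The models of a history ⟨U_0, …, U_{n−1}⟩ are {∅} ⋄ U_0 ⋄ … ⋄ U_{n−1}. |
| Support | Each atom of a model is entailed by the head of an applicable rule. |
| Idempotence | ⟦⟨P, P⟩⟧ = ⟦⟨P⟩⟧. |
| Absorption | ⟦⟨P, U, U⟩⟧ = ⟦⟨P, U⟩⟧. |
| Augmentation | If U ⊆ V, then ⟦⟨P, U, V⟩⟧ = ⟦⟨P, V⟩⟧. |
| Non-interference | If no head in U conflicts with a head in V, then ⟦⟨P, U, V⟩⟧ = ⟦⟨P, V, U⟩⟧. |
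| Immunity to empty updates | Deleting an empty component does not change the models. |
| Immunity to tautologies | Adding tautologies to components does not change the models. |
| Causal rejection | If a model violates σ ∈ P_i, then some applicable ρ ∈ P_j with j > i has H(ρ) ∈ con(H(σ)). |

A DLP is *acyclic* if there is a map ℓ from literals to natural numbers, with ℓ(∼p) = ℓ(p), such that ℓ(M) < ℓ(L) whenever some rule π has M ∈ B(π) and H(π) ⊢ L. For strong negation this includes all DLPs that are acyclic in SBL's sense. *All conflicts are solved* if, whenever two rules of one component have conflicting heads, a later component contains a fact that conflicts with one of these heads.

**Generalised early recovery principle:** Every acyclic DLP in which all conflicts are solved has a model.

Finally, we recall SBL's semantics for strong negation. For a set of literals S, let rem(S) consist of the rules σ ∈ P_i for which no ρ ∈ P_j with j > i has B(ρ) ⊆ S and H(ρ) ∈ con(H(σ)). Given J, let T^RD(S) consist of the heads H(π) such that

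- π ∈ rem(J\*) ∪ {∼l | l ∉ J} and B(π) ⊆ S, and
- no rule of rem(S) that is applicable in J has its head in con(H(π)).

Then J is an *extended RD-model* if the union of the iterates of T^RD from ∅ is J\*.

## 3 The Limits of Rule Updates

### Immunity to Tautologies

The mechanism behind Example 1.1 is that tautologies force compatible consecutive updates to merge.

**Lemma 3.1.** *Suppose that a semantics is head-supported, is immune to tautologies and satisfies (U1) and (U2). If h is a history and U ∪ V is a consistent set of facts, then ⟦h·U·V⟧ ⊆ ⟦h·(U ∪ V)⟧.*

Consequently, when the members of a conflict arrive one by one, the least recent one must give way. The semantics therefore has to remember their order, even when their arrival changed nothing.

**Theorem 3.2.** *Let Γ have a conflict of size k. Suppose that a semantics modulo Γ is head-supported, is immune to tautologies and satisfies (U1)–(U3). Then there are (k−1)! histories, all with the same single model, such that for any two of them some consistent update by facts produces disjoint, non-empty sets of models.*

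Postulate (U4) forbids this kind of memory. It thereby determines both the class of theories and the operator.

**Theorem 3.3.** *If a semantics modulo Γ is head-supported, is immune to tautologies and satisfies (U1)–(U4), then Γ is Krom and the semantics satisfies fact update.*

The argument also applies when a large conflict comes from the language of heads rather than from a theory.

**Corollary 3.4.** *Allow disjunctions of literals as heads, over at least two atoms and with all states admissible. No head-supported semantics for such DLPs is immune to tautologies and satisfies (U1)–(U4) for histories of possibly disjunctive facts.*

### Augmentation

One might keep Winslett's operator and give up head support or immunity. Augmentation then remains to be checked, and it is already a condition on facts. Its exact scope is a many-valued version of Krom theories.

A set c is *between* sets a and b if a ∩ b ⊆ c ⊆ a ∪ b. A family of sets is *flat* if no member is between two other members. For X ⊆ 𝒜, call J_X = J ∩ X the *value* of X in J, and put D_X = {J_X | J ∈ Γ}.

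**Definition 3.5 (Quasi-Krom theory).** Γ is *quasi-Krom* if 𝒜 can be partitioned into blocks so that

1. D_X is flat for every block X, and
2. Γ consists of the states that give each block X a value in D_X and satisfy a fixed set of clauses (X = a) ∨ (Y = b), where X and Y are distinct blocks, a ∈ D_X and b ∈ D_Y.

Krom theories arise when all blocks are singletons. The three-valued theory {∅, {p, q}, {p, r}} is quasi-Krom, with one block, but has the conflict {p, ∼q, ∼r}. Clauses of this form occur among the 0/1/all constraints of Cooper, Cohen and Jeavons (1994), and the associated geometry is that of quasi-median graphs (Bandelt, Mulder and Wilkeit 1994). The next theorem recovers this structure from a single update principle.

**Theorem 3.6.** *A theory Γ is quasi-Krom if and only if (I ⋄ U) ⋄ V = I ⋄ V for all I ∈ Γ and all consistent sets of literals U ⊆ V.*

**Corollary 3.7.** *If some semantics modulo Γ satisfies fact update and augmentation, then Γ is quasi-Krom. If Γ is also closed under intersection, then it is Krom.*

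## 4 Direct Support for Krom Theories in Rule Updates

It is tempting to compile a Krom theory into the programs, adding (M ← B) next to (L ← B) whenever L ⊢ M. For strong negation this is the transformation of Leite (2003), which SBL show to violate early recovery. We therefore give a direct definition, using SBL's idea of letting a rule reject another only after its body has been derived.

An additional condition is needed. Rejecting a rule does not undo all its consequences, because under minimal change those that were not contradicted persist. To establish a literal against an opposing rule, one must both reject that rule and supply a reason for the literal that is at least as recent.

**Definition 4.1 (Γ-models).** Let Γ be Krom, **P** = ⟨P_0, …, P_{n−1}⟩ a DLP and J ∈ Γ. Put P_{−1} = {∼p | p ∈ 𝒜}. An *opponent* of a literal L is a rule σ ∈ P_i, with i ≥ −1, that is applicable in J and has H(σ) ∈ con(L).

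For S ⊆ J\*, let T(S) consist of those L ∈ J\* such that every opponent σ ∈ P_i of L satisfies both of the following:

- **(R)** some ρ ∈ P_j with j > i has B(ρ) ⊆ S and H(ρ) ∈ con(H(σ));
- **(W)** some π ∈ P_j with j ≥ i has B(π) ⊆ S and H(π) ⊢ L.

The operator T is monotone. We call J a *Γ-model* of **P** if the least fixed point of T is J\*.

A witness for (W) with j > i is also a witness for (R). A separate witness for (R) matters only when a component is in conflict with itself.

**Example 4.2 (Track sensors).** Suppose that freight entails train, and that train is incompatible with clear. The DLP ⟨{freight}, {∼freight}⟩ has the single Γ-model {train}: the classification is withdrawn, but the presence of a train is not.

Now consider ⟨{freight, clear}, {∼freight}⟩, in which two sensors initially disagree. Its single Γ-model is {clear}. The fact freight opposes ∼train, but ∼freight rejects it and clear witnesses (W). Compiling the theory would instead leave train and ∼train in the first component, with no later rule to decide between them.

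**Theorem 4.3.** *If Γ is the theory of strong negation, then the Γ-models of a DLP are exactly its extended RD-models.*

SBL also give a definition by level mappings and state that it is equivalent to the extended RD-semantics. We use only the latter, because the two differ on ⟨{p}, {∼p ← ∼¬p}⟩. Here ∅ is an extended RD-model, as ∼¬p is derived first and ∼p second. Under the level mapping definition, rejecting the fact p would require min(ℓ(p), ℓ(¬p)) > ℓ(¬p).

## 5 Properties

The semantics meets all the requirements of Sect. 2 simultaneously.

**Theorem 5.1.** *For every Krom theory Γ, the Γ-model semantics is head-supported and satisfies (U1)–(U4) and all principles in Table 1.*

**Theorem 5.2.** *For every Krom theory Γ, the Γ-model semantics satisfies the generalised early recovery principle.*

**Theorem 5.3.** *Given a DLP and a 2-CNF formula defining Γ, deciding whether a Γ-model exists is NP-complete. Deciding whether all Γ-models satisfy a given literal is coNP-complete.*

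Together with Sect. 3, these results give the main theorem.

**Theorem 5.4 (Dichotomy).** *For every theory Γ the following are equivalent:*

1. *Γ is Krom.*
2. *Some head-supported semantics modulo Γ satisfies (U1)–(U4) and is immune to tautologies.*
3. *Some head-supported semantics modulo Γ satisfies (U1)–(U4), all principles in Table 1 and generalised early recovery.*

*If Γ is closed under intersection, in particular if it is induced by an ontology, they are also equivalent to:*

4. *Some semantics modulo Γ satisfies fact update and augmentation.*

The boundary separates familiar ontology languages. A *linear existential rule* is an equality-free sentence ∀x(α → ∃y β), where α is a single atom and β is a conjunction of atoms (Calì, Gottlob and Lukasiewicz 2012). A *binary denial* is an equality-free sentence ∀x ¬(α ∧ α′) with atoms α and α′.

**Proposition 5.5.** *If O consists of linear existential rules and binary denials, and 𝒜 consists of ground atoms, then Γ_O is Krom.*

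This covers subclass, subproperty, domain, range and disjointness axioms, and all DL-Lite_R TBoxes. On the other side, the ontology {A ⊓ B ⊑ C} has the conflict {A(c), B(c), ∼C(c)} whenever these atoms are in the vocabulary. Transitivity of a role R similarly gives {R(a,b), R(b,c), ∼R(a,c)}.

## 6 Concluding Remarks

Strong negation fits both belief update and rule update because its conflicts are binary. Every theory with this property admits a semantics with the same principles and the same complexity. For every other theory, a head-supported semantics that obeys (U1)–(U3) must either react to tautologies or distinguish histories that have the same models. This is a limit for any update semantics over a static ontology that allows both assertion and retraction of facts, whichever belief update operator it is built on.

The uniqueness in Theorem 3.3 concerns facts. We do not claim that Definition 4.1 is the only extension to arbitrary rules, and we have not treated infinite vocabularies or changing ontologies. It remains open how much memory suffices outside Krom theories once (U4) is dropped, as Theorem 3.2 gives only a lower bound.

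## References

Alferes, J. J.; Banti, F.; Brogi, A.; and Leite, J. A. 2005. The refined extension principle for semantics of dynamic logic programming. *Studia Logica* 79(1).

Baker, K. A., and Pixley, A. F. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143.

Bandelt, H.-J.; Mulder, H. M.; and Wilkeit, E. 1994. Quasi-median graphs and algebras. *Journal of Graph Theory* 18(7).

Calì, A.; Gottlob, G.; and Lukasiewicz, T. 2012. A general Datalog-based framework for tractable query answering over ontologies. *Journal of Web Semantics* 14.

Calvanese, D.; Kharlamov, E.; Nutt, W.; and Zheleznyakov, D. 2010. Evolution of DL-Lite knowledge bases. In *ISWC 2010*.

Cooper, M. C.; Cohen, D. A.; and Jeavons, P. G. 1994. Characterising tractable constraints. *Artificial Intelligence* 65(2).

Creignou, N.; Ktari, R.; and Papini, O. 2018. Belief update within propositional fragments. *Journal of Artificial Intelligence Research* 61.

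Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artificial Intelligence* 89.

Eiter, T.; Fink, M.; Sabbatini, G.; and Tompits, H. 2002. On properties of update sequences based on causal rejection. *Theory and Practice of Logic Programming* 2(6).

Katsuno, H., and Mendelzon, A. O. 1991. On the difference between updating a knowledge base and revising it. In *KR 1991*.

Leite, J. A. 2003. *Evolving Knowledge Bases*. IOS Press.

Leite, J. A., and Pereira, L. M. 1997. Generalizing updates: From models to programs. In *LPKR 1997*.

Marek, W., and Truszczyński, M. 1991. Autoepistemic logic. *Journal of the ACM* 38(3).

Nayak, A. C.; Pagnucco, M.; and Peppas, P. 2003. Dynamic belief revision operators. *Artificial Intelligence* 146(2).

Nehring, K., and Puppe, C. 2007. The structure of strategy-proof social choice, Part I. *Journal of Economic Theory* 135.

Slota, M.; Baláž, M.; and Leite, J. 2014. On strong and default negation in logic program updates (extended version). arXiv:1404.6784.

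Slota, M., and Leite, J. 2010. Towards closed world reasoning in dynamic open worlds. *Theory and Practice of Logic Programming* 10(4–6).

Slota, M., and Leite, J. 2014. The rise and fall of semantic rule updates based on SE-models. *Theory and Practice of Logic Programming* 14(6).

Slota, M., and Leite, J. 2017. Exception-based knowledge updates. arXiv:1706.00585.

Slota, M.; Leite, J.; and Swift, T. 2011. Splitting and updating hybrid knowledge bases. *Theory and Practice of Logic Programming* 11(4–5).

Winslett, M. 1990. *Updating Logical Databases*. Cambridge University Press.

## A Proofs

### A.1 Facts and Tautologies

**Proof of Lemma 2.1.** The set E is consistent and closed under ⊢. Hence F = E ∪ {L ∈ I\* | ∼L ∉ E} contains exactly one literal for each atom. Two members of E do not conflict, and neither do two members of I\*. If M ∈ E conflicts with L, then ∼L ∈ E, so L ∉ F. As Γ is Krom, F is consistent, and F = J\* for some J ∈ Γ. Every state of Γ that satisfies U satisfies E, so it differs from I wherever J does. ∎

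**Proof of Lemma 3.1.** Let J ∈ ⟦h·U·V⟧. By (U1), J satisfies V. By immunity, J is a model of

h·(U ∪ {L ← L | L ∈ V})·V.

All the added rules are applicable in J, so head support gives J ∈ ⟦h·(U ∪ V)·V⟧. By (U1) and (U2), this set equals ⟦h·(U ∪ V)⟧. ∎

**Proof of Theorem 3.2.** Let C be a conflict of size k. Fix L ∈ C and a state I ∈ Γ that satisfies C ∖ {L}. For each ordering M_1, …, M_{k−1} of C ∖ {L}, take the history

⟨I\*, {M_1}, …, {M_{k−1}}⟩.

By (U1) and (U3), ⟨I\*⟩ has the single model I. By (U2), so does each of these histories.

Let h and h′ come from orderings M and M′ that first differ at position t. Put V = {L, M_1, …, M_{t−1}}. The union of V with {M_{t+1}, …, M_{k−1}} is C ∖ {M_t}, which is consistent. Apply Lemma 3.1 repeatedly from the end of h·V, and then apply (U1). Every model of h·V satisfies C ∖ {M_t}, and therefore falsifies M_t.

In the same way, every model of h′·V satisfies C ∖ {M′_t}, which contains M_t. The two sets of models are thus disjoint, and they are non-empty by (U3). ∎

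**Proof of Theorem 3.3.** A conflict of size at least three would, by Theorem 3.2, give two histories that contradict (U4). So Γ is Krom.

We have ⟦⟨⟩⟧ = {∅}, and I ⋄ U is a singleton by Lemma 2.1. By induction it therefore suffices to show that ⟦h⟧ = {I} implies ⟦h·U⟧ = I ⋄ U.

Let E be as in Lemma 2.1. By (U1), every model of h·U satisfies E. Take L ∈ I\* with ∼L ∉ E. The set U ∪ {L} contains no conflicting pair, so it is consistent. By (U2), (U4) and Lemma 3.1,

⟦h·U⟧ = ⟦h·{L}·U⟧ ⊆ ⟦h·(U ∪ {L})⟧.

Hence every model of h·U satisfies L. The only possible model is the state described in Lemma 2.1, and (U3) ensures that it is one. ∎

**Proof of Corollary 3.4.** Let p and q be distinct atoms and I = {p}. By (U1)–(U3), the histories h = ⟨I\*, {p ∨ q}⟩ and h′ = ⟨I\*, {∼q}⟩ both have the single model I. The proof of Lemma 3.1 applies with V = {∼p}, using only the tautology (∼p ← ∼p). It shows that q is true in all models of h·V and false in all models of h′·V. This contradicts (U3) and (U4). ∎

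### A.2 Augmentation

In this subsection, states are members of Γ and are written in lower case. Let [x, y] be the set of states between x and y. Thus z ≤_w y means z ∈ [w, y].

A set of states is *convex* if it consists of all states satisfying some consistent set of literals U. For such a set C we write w ⋄ C for w ⋄ U. Intervals are convex, and a convex set contains the interval between any two of its members. The *hull* of some states is the convex set defined by their common literals. Distinct states x and y are *adjacent*, or *neighbours*, if [x, y] = {x, y}. A *clique* is a set of pairwise adjacent states.

We use three elementary facts.

- **(F1)** If x ≤_w y, then [x, y] = {z | x ≤_w z ≤_w y}. Hence x and y are joined, inside [x, y], by a ≤_w-increasing chain in which consecutive states are adjacent.
- **(F2)** If x ∈ C is adjacent to w ∉ C, then x ∈ w ⋄ C.
- **(F3)** If u ∈ [z, x] and z lies in the hull of u, x, y, then z ∈ [u, y].

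For (F3), suppose that u and y agree on an atom on which z differs. Since u ∈ [z, x], the state x agrees with u there, so z is outside the hull.

**Proof of Theorem 3.6.** First let Γ be quasi-Krom. By flatness, a state z lies in [x, y] exactly when z_X ∈ {x_X, y_X} for every block X. For convex C put C_X = {c_X | c ∈ C}. We claim that for k ∈ C,

k ∈ w ⋄ C if and only if k_X = w_X for every block X with w_X ∈ C_X.  (1)

If the right-hand side holds, the description of intervals gives C ∩ [w, k] = {k}.

Conversely, define k′ by k′_X = w_X if w_X ∈ C_X, and k′_X = k_X otherwise. Consider a clause (X = a) ∨ (Y = b). It holds in k′ if both values come from w or both come from k. Otherwise we may assume that w_X ∈ C_X and w_Y ∉ C_Y. Choose c ∈ C with c_X = w_X. If w_X ≠ a, then w_Y = b = c_Y, a contradiction. So k′_X = a and the clause holds.

Thus k′ ∈ Γ. Each literal concerns a single block, so k′ ∈ C. Since k′ ≤_w k, minimality of k gives k = k′. This proves (1).

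Let U ⊆ V define the convex sets C ⊇ C′, and take k ∈ w ⋄ C and j ∈ k ⋄ C′. If w_X ∈ C′_X, then (1) gives k_X = w_X, and then j_X = w_X. Hence j ∈ w ⋄ C′. For the reverse inclusion, take j ∈ w ⋄ C′ and choose k ∈ w ⋄ C with k ≤_w j. Then [k, j] ⊆ [w, j], so j ∈ k ⋄ C′.

Now assume the identity in the theorem. We recover the blocks and clauses in six steps.

*Step 1. If k ∈ w ⋄ C and x, y ∈ C, then x ≤_w y implies x ≤_k y.*

By (F1) we may assume that x and y are adjacent. Their common literals include those defining C, and they define the convex set {x, y}. The identity gives k ⋄ {x, y} ⊆ w ⋄ {x, y} = {x}, so x ≤_k y.

*Step 2. If x and y are adjacent, z ∉ {x, y} and [z, x] ∩ [z, y] = {z}, then z is adjacent to both x and y.*

By symmetry it suffices to prove adjacency to x, which we do by induction on |z △ y|.

The hypothesis gives y ∉ [z, x] and z ∈ y ⋄ [z, x]. By (F2), also x ∈ y ⋄ [z, x]. By Step 1, the order ≤_y on [z, x] is contained in both ≤_z and ≤_x, and these are opposite orders on [z, x]. So distinct members of [z, x] are ≤_y-incomparable. Symmetrically, distinct members of [z, y] are ≤_x-incomparable.

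Suppose that u ∈ [z, x] ∖ {z, x}, and let C be the hull of u, x, y. Since z ≤_y u fails, (F3) gives z ∉ C. Choose k ∈ z ⋄ C with k ≤_z y. Then k ∈ [z, y] ∖ {z}, so k is neither u nor x.

As u ≤_z x, Step 1 gives u ∈ [k, x]. Thus k is not adjacent to x, and in particular k ≠ y. On the other hand, every member of [k, x] ∩ [k, y] lies in [z, y] and is ≤_x k, so it equals k. Since |k △ y| < |z △ y|, the induction hypothesis makes k adjacent to x, a contradiction.

*Step 3. Distinct common neighbours t and t′ of adjacent states x and y are adjacent.*

Suppose that x ∈ [t, t′], and let C be the hull of x, t′, y. Since t ∉ [x, y], (F3) gives t ∉ C. By (F2), y ∈ t ⋄ C. Step 1 turns x ≤_t t′ into x ∈ [y, t′], contradicting the adjacency of y and t′.

Therefore x ∉ [t, t′], and [t′, t] ∩ [t′, x] = {t′}. Apply Step 2 to the adjacent pair t, x and the state t′.

*Step 4. Let K be a maximal clique with at least two members, and X the set of atoms that are not constant on K. Then D_X = {g_X | g ∈ K}, and D_X is flat.*

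By Step 3 and maximality, K contains every common neighbour of two of its members. Given w ∈ Γ, choose a ≤_w-minimal g ∈ K.

Suppose that some v ∈ K is ≤_w-incomparable with g. Choose a ≤_w-maximal z in [w, g] ∩ [w, v]. Then z ∉ {g, v}, and (F1) gives [z, g] ∩ [z, v] = {z}. By Step 2, z is a common neighbour of g and v. So z ∈ K, contradicting the minimality of g.

Hence g ∈ [w, v] for every v ∈ K. For each atom of X some v ∈ K differs from g on it, so w agrees with g on it. Thus w_X = g_X. Flatness follows because the members of K are pairwise adjacent and agree outside X.

*Step 5. The sets X of Step 4 partition 𝒜, and adjacent states differ on exactly one of them.*

Let X and Y be two such sets, with X arising from K. Suppose that X ∩ Y and Y ∖ X are both non-empty. For a state v, let g(v) be the member of K that agrees with v on X.

Choose a state v that differs from the members of K on an atom of Y ∖ X. Choose a state u that differs from v on an atom of X ∩ Y. Then g(v) agrees with v on X ∩ Y and with g(u) on Y ∖ X. So g(v)_Y is between v_Y and g(u)_Y, and differs from both. This contradicts the flatness of D_Y. By symmetry, any two of the sets are equal or disjoint. We call them blocks.

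Every adjacent pair lies in a maximal clique, so its members differ within a single block. No atom is constant on Γ, and any two states are joined by a chain of adjacent states by (F1). So every atom lies in a block. As before, flatness shows that a state z lies in [x, y] exactly when z_X ∈ {x_X, y_X} for all blocks X.

*Step 6. Γ is defined by clauses over these blocks.*

We first show that if k ∈ w ⋄ C and some c ∈ C has c_X = w_X, then k_X = w_X. Otherwise a chain from k to c inside [k, c] contains adjacent states j and j′ with j_X = k_X and j′_X = w_X. They agree outside X. Hence j′ <_w j and j <_k j′, contradicting Step 1.

Define the dual discriminator operation d blockwise:

d(w, y, x)_X = y_X if w_X = y_X, and d(w, y, x)_X = x_X otherwise.

Given states w, y, x, choose k ∈ w ⋄ [x, y] with k ≤_w x. If w_X = y_X, the previous paragraph gives k_X = y_X. Otherwise k_X ∈ {w_X, x_X} ∩ {x_X, y_X} = {x_X}. Thus k = d(w, y, x), and Γ is closed under d.

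Let R ⊆ D_X × D_Y be the projection of Γ to two distinct blocks. By Step 4, R contains D_X × {b} for some b, and {a} × D_Y for some a. Suppose that it also contains (a′, b′) with a′ ≠ a and b′ ≠ b. Then for all s ∈ D_X and t ∈ D_Y it contains

d((a′, b′), (a′, b), (a, t)) = (a′, t) and d((a′, t), (a, t), (s, b)) = (s, t).

So R is either the full product or the relation (X = a) ∨ (Y = b).

It remains to show that these projections determine Γ, for which we use the argument of Baker and Pixley (1975). Let f assign a value to every block and agree with some state on each pair of blocks. Suppose that it agrees with some state on each set of m ≥ 2 blocks. Given m + 1 blocks, omit three different ones in turn to obtain three states. On each of the m + 1 blocks, at least two of these states agree with f. The operation d returns the majority value whenever there is one, so applying it gives a state that agrees with f on all m + 1 blocks. By induction, f describes a state of Γ. ∎

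**Proof of Corollary 3.7.** Augmentation with P = I\*, together with fact update, gives the identity of Theorem 3.6. So Γ is quasi-Krom.

If Γ is closed under intersection, so is each D_X. The intersection of two values is between them, so flatness makes D_X a chain with at most two members. By our normalisation these are ∅ and X. The condition J_X ∈ D_X is then a conjunction of equivalences between atoms, and each condition X = a is expressed by a literal. Hence Γ is Krom. ∎

### A.3 The Semantics

Here Γ is Krom. Say that a rule *writes* L if its head entails L. The opponents of L are exactly the applicable rules that write ∼L. No default literal entails an atom, because ∅ ∈ Γ.

**Proof of Theorem 5.1.**

*Causal rejection and primacy.* If a Γ-model J violates σ, then σ opposes the literal ∼H(σ) ∈ J\* = T(J\*). Condition (R) supplies a later applicable rule with a conflicting head. In particular, σ is not in the last component.

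*Support.* An atom p ∈ J has the opponent ∼p ∈ P_{−1}. The witness for (W) is applicable and writes p, so it is not in P_{−1}.

*Head support.* The value at ∅ of the operator for **P**^J equals the value at J\* of the operator for **P**. If J is a Γ-model of **P**, this value is J\*.

*Generalisation of stable models.* Let J ∈ Γ. If J violates a rule of P, it is neither a Γ-model nor a stable model. Otherwise no rule of P opposes a member of J\*. Then T(S) consists of the default literals in J\* and the atoms written by rules of P whose bodies lie in S. Now R_Γ = {q ← p | p ⊢ q}, and ⊢ is reflexive and transitive. So the least fixed point of T is the closure of {∼p | p ∉ J} under P ∪ R_Γ, as required.

*Fact update and (U1)–(U4).* By Lemma 2.1, iterating ⋄ along a history gives a single state K. Each atom p has in K the value written by the last component, counting P_{−1}, that writes p or ∼p. No component writes both, as each is consistent.

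Every opponent of a literal L ∈ K\* is therefore followed by a strictly later fact that writes L. So K is a Γ-model. If J ≠ K, take L ∈ J\* ∖ K\*. A last fact writing ∼L is an opponent for which (W) fails, so J is not a Γ-model. The four postulates follow from fact update and the definition of ⋄.

*Augmentation, absorption and idempotence.* Let U ⊆ V and fix J. A literal with an opponent in V is never produced by the operator for ⟨P, U, V⟩ or for ⟨P, V⟩, because (R) fails. Any other literal has no opponent in U either. Its opponents lie in P_{−1} or P, and any witness in U has a copy in V. The two operators are therefore equal. Absorption is the case U = V. The same argument without the initial component proves idempotence.

*Non-interference.* If no head in U conflicts with a head in V, then an opponent in U or V fails (R) in either order. For opponents in P_{−1} or P, the same witnesses are available in both orders. Again the operators are equal.

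*Immunity to empty updates.* An empty component contains neither opponents nor witnesses.

*Immunity to tautologies.* Fix J, and let T′ be the operator after tautologies are added. An applicable tautology has its head in J\*, so it opposes no member of J\*. Hence T and T′ have the same opponents, and T(S) ⊆ T′(S) for all S.

Let D be the least fixed point of T. It suffices to show that T′(D) ⊆ D. Take L ∈ T′(D) and an opponent σ ∈ P_i of L. If a witness for σ is an added tautology, then its head M belongs to D = T(D). There are two cases.

- The tautology witnesses (R). Then σ opposes M. Since M ∈ T(D), the original DLP contains a witness for (R).
- The tautology witnesses (W). Then M ⊢ L, so σ again opposes M. Since M ∈ T(D), some original rule of index at least i, with body in D, writes M. It also writes L.

Thus L ∈ T(D) = D, and the two least fixed points coincide. ∎

**Proof of Theorem 4.3.** Fix J. We first show that T(S) = T^RD(S) ∩ J\* for all S ⊆ J\*. For L ∈ J\*, the second condition in the definition of T^RD is exactly (R) for the opponents of L outside P_{−1}.

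Suppose that L = ∼l. The first condition holds by the default fact ∼l. Every opponent has head l and so lies outside P_{−1}. A witness for (R) has head ∼l or ¬l, so it also witnesses (W). The two operators therefore agree on L.

Suppose that L = l. The only literal that entails l is l itself. Let l ∈ T^RD(S) by virtue of π ∈ rem(J\*). No opponent of l is later than π, so π witnesses (W) for all of them. It also witnesses (R) for the opponent in P_{−1}. Hence l ∈ T(S). Conversely, let l ∈ T(S), and apply (W) to an opponent of greatest index. The witness has head l, has its body in S and belongs to rem(J\*). Hence l ∈ T^RD(S).

If J is an extended RD-model, the iterates of T^RD stay inside J\*, so they coincide with those of T. If J is a Γ-model, causal rejection shows that J violates no rule of rem(J\*). Then T^RD(S) ⊆ J\* for all S ⊆ J\*, and again the iterates coincide. ∎

**Proof of Theorem 5.2.** Call a rule *demoted* if a fact in a later component conflicts with its head. Two rules of one component that write p and ∼p have conflicting heads, so at least one of them is demoted.

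We define a state J by recursion on ℓ. When an atom p is reached, the bodies of all rules writing p or ∼p have already been evaluated. Let i(p) = i(∼p) ≥ −1 be the greatest index of a component with an applicable rule that writes p or ∼p. Consider only the applicable rules of that component.

1. If they write only one of p and ∼p, make that literal true.
2. If they write both, and one of the two has a writer that is not demoted, make that one true. This can hold for at most one of them.
3. Otherwise make ∼p true.

Every L ∈ J\* then has two properties:

- **(a)** some applicable rule of P_{i(L)} writes L;
- **(b)** every applicable rule of P_{i(L)} that writes ∼L is demoted.

We check that J ∈ Γ. Otherwise, as Γ is Krom, some L, M ∈ J\* conflict. Every writer of L writes ∼M, and every writer of M writes ∼L. By (a), it follows that i(L) = i(M) and that applicable rules of this component write all of L, ∼L, M and ∼M. By (b), applied to both L and M, all these writers are demoted. So both literals were chosen in case 3, and both are default literals. They cannot conflict, since ∅ ∈ Γ.

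Let D be the least fixed point of T. We show by induction on ℓ(L) that every L ∈ J\* belongs to D. Let π be the rule given by (a). Its body lies in D by acyclicity and the induction hypothesis. Every opponent of L has index at most i(L), so π witnesses (W). For an opponent of smaller index, π also witnesses (R). An opponent of index i(L) is demoted by (b), so a later fact witnesses (R). Thus L ∈ T(D) = D, and J is a Γ-model. ∎

**Proof of Theorem 5.3.** The relations con and ⊢ can be computed by polynomially many 2-SAT tests. Given J, one checks in polynomial time that J ∈ Γ, and the least fixed point of T is reached in at most |𝒜| iterations. This gives both upper bounds.

When all states are admissible, the Γ-models of a single program are its stable models, by Theorem 5.1. For normal programs, existence of a stable model is NP-hard and sceptical entailment of a literal is coNP-hard (Marek and Truszczyński 1991). ∎

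### A.4 The Dichotomy and Ontologies

**Proof of Theorem 5.4.** Theorems 5.1 and 5.2 show that 1 implies 3. Clearly 3 implies 2 and 4. Theorem 3.3 shows that 2 implies 1. For theories closed under intersection, Corollary 3.7 shows that 4 implies 1. ∎

**Proof of Proposition 5.5.** For a ∈ 𝒜, let Ch(a) be the chase of {a} under the existential rules, using disjoint sets of new elements for different atoms a. For J ⊆ 𝒜, let N be the union of the sets Ch(a) with a ∈ J.

Each rule has a single body atom, so N satisfies the existential rules. It also maps homomorphically into every model of J and these rules. Hence O ∪ J is unsatisfiable exactly when N violates a denial. Such a violation involves at most two of the sets Ch(a), so at most two members of J already cause it. If there is no violation, every ground atom entailed by O ∪ J belongs to N, and so follows from O and a single member of J.

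A set of literals with positive part J is inconsistent in Γ_O exactly when O ∪ J is unsatisfiable or entails an atom q with ∼q in the set. In both cases the set has an inconsistent subset with at most two elements. ∎
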